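\documentclass{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}

\newcommand{\Atoms}{\mathbf{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\true}[1]{\lVert #1 \rVert}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\PNP}{\mathrm{P}^{\mathrm{NP}}}
\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\Conv}{\textsc{Conv}}
\newcommand{\EQ}{\mathsf{EQ}}
\newcommand{\NAND}{\mathsf{NAND}}
\newcommand{\code}{\mathsf{code}}
\newcommand{\wire}[2]{\xrightarrow{#1;\,\{#2\}}}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{Liquid Democracy under Constraints: \\ A Trichotomy for the Convergence of Vote Copying}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper studies liquid democracy as a synchronous process of vote copying. Every voter starts from a consistent ballot, follows one trustee per issue, and refuses any update that violates an integrity constraint. Christoff and Grossi proved that, without a constraint, the process converges exactly when all delegation cycles are unanimous, and asked for necessary conditions in the constrained case. We determine, for every fixed satisfiable constraint, the complexity of deciding convergence from a given profile on arbitrary delegation graphs. If the constraint is equivalent to a conjunction of literals, their criterion applies and logarithmic space suffices. Otherwise the problem is $\PNP$-complete if the constraint has two models, and $\PSPACE$-complete if it has more. In both of the latter cases no sentence of monadic second-order logic expresses convergence. As part of the proof we show that deciding convergence of synchronous opinion diffusion under the unanimity rule, on directed graphs, is $\PNP$-complete.
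\end{abstract}

{\small\tableofcontents}

\section{Introduction}

In liquid democracy a voter may hand each issue to a different trustee, who may hand it on in turn. When the issues are logically related, the answers that come back need not be consistent. Christoff and Grossi \cite{CG16,CG17} proposed to treat delegation as repeated copying, and to let a voter keep her current ballot whenever copying would make it inconsistent. They called the resulting dynamics \emph{individually rational Boolean DeGroot processes}. Such a process delivers ballots to be counted only if it converges.

\paragraph{Scientific context and contribution}
For independent issues, convergence holds if and only if the members of each delegation cycle initially agree \cite[Th.~3]{CG16}, a property expressible in the modal $\mu$-calculus \cite[Cor.~1]{CG16}. Under a constraint the condition is still sufficient \cite[Th.~5]{CG16}, but an example shows that it need not be necessary, and necessary conditions are left open. The same paper considers \emph{unanimity processes}, where an agent changes her mind when all her influencers disagree with her, and characterizes their convergence on symmetric graphs.

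Conditions for termination in related diffusion models are given in \cite{GLP15,CG17b} and, in the presence of constraints, in \cite{BGP19}. The closest work on complexity is by Chistikov, Lisowski, Paterson and Turrini \cite{CLPT20}. They prove that convergence of majority diffusion on directed graphs is $\PSPACE$-complete, using up to six influencers per agent. They note that this extends to majority diffusion with constraints, and to rules, such as quota rules, to which their gadgets can be adapted. Their hardness comes from aggregating several opinions on one issue, which never happens in vote copying. Classifications by type of local rule are known for other questions on Boolean networks, namely the existence of fixed points \cite{Kosub08} and of cycles of a given period \cite{DB26}.

This paper extends the convergence theorem of \cite{CG16} from the trivial constraint to a classification of all constraints (Theorem~\ref{thm:main}). Three cases arise: logarithmic space, $\PNP$-complete and $\PSPACE$-complete. The middle case comes from unanimity processes on directed graphs (Theorem~\ref{thm:up}). In particular, the hardness result of \cite{CLPT20} does not extend to the unanimity quota unless $\PNP=\PSPACE$. We also show, with no complexity-theoretic assumption, that the cycle criterion is valid for conjunctions of literals only, and that for other constraints no $\mu$-calculus formula can replace it (Theorem~\ref{thm:logic}). Techniques taken from elsewhere are credited where they are used.

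\paragraph{Outline}
Section~\ref{sec:prelim} introduces the processes, states the classification and reduces it to a few small constraints. Section~\ref{sec:two} treats constraints with two models, and Section~\ref{sec:three} those with more. Section~\ref{sec:logic} deals with logical definability, and Section~\ref{sec:concl} concludes. The Appendix states the published results on which the proofs rely.

\section{Vote Copying under Constraints}\label{sec:prelim}

\subsection{Opinions and Processes}

Fix a finite set $\Atoms$ of issues and a satisfiable propositional constraint over $\Atoms$. We identify the constraint with its set of models $\Gamma\subseteq\set{0,1}^{\Atoms}$. It is \emph{separable} if it is equivalent to a (possibly empty) conjunction of literals.

\begin{definition}[$\Gamma$-BDP \cite{CG16}]
A \emph{$\Gamma$-BDP} consists of a finite set $N$ of agents, a map $R_p:N\to N$ for each issue $p$, and an opinion $O^0_i\in\Gamma$ for each agent $i$. We call $R_p(i)$ the \emph{$p$-influencer} of $i$. The \emph{proposal} to $i$ at time $t$ is the vector $(O^t_{R_p(i)}(p))_{p\in\Atoms}$. The opinion $O^{t+1}_i$ equals the proposal if this lies in $\Gamma$, and equals $O^t_i$ otherwise.
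\end{definition}

\begin{definition}[UP \cite{GLP15,CG16}]
In a \emph{unanimity process} (UP) each agent $i\in N$ has a non-empty set $R(i)\subseteq N$ of influencers and an opinion $x^0_i\in\set{0,1}$. We have $x^{t+1}_i\neq x^t_i$ if and only if $x^t_j\neq x^t_i$ for all $j\in R(i)$.
\end{definition}

An agent \emph{stabilizes} (for $p$) if her opinion (on $p$) is eventually constant. A process \emph{converges} if all agents stabilize. We write $\Conv(\Gamma)$ for the problem of deciding whether a given $\Gamma$-BDP converges. A $\Gamma$-BDP has \emph{unanimous cycles} if, for each $p$, any two agents on the same cycle of $R_p$ initially agree on $p$.

\begin{fact}\label{fact:follow}
In a $\Gamma$-BDP, if $R_p(i)$ stabilizes for $p$, so does $i$. In a UP, if some influencer of $i$ stabilizes, so does $i$.
\end{fact}
\begin{proof}
Once the influencer has settled on a value, $i$ can only change towards that value.
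\end{proof}

The next fact is the convergence theorem of \cite{CG16}.

\begin{fact}\label{fact:sep}
If $\Gamma$ is separable, a $\Gamma$-BDP converges if and only if it has unanimous cycles.
\end{fact}
\begin{proof}
No proposal is ever refused, so the values on each cycle rotate. They stabilize if and only if they are equal. Fact~\ref{fact:follow} takes care of the agents outside the cycles.
\end{proof}

\subsection{The Classification}

Completeness is always meant under polynomial-time many-one reductions.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a fixed satisfiable constraint. The following holds:
\begin{enumerate}
\item if $\Gamma$ is separable, $\Conv(\Gamma)$ is decidable in logarithmic space;
\item if $\Gamma$ is not separable and $|\Gamma|=2$, $\Conv(\Gamma)$ is $\PNP$-complete;
\item if $\Gamma$ is not separable and $|\Gamma|\geq 3$, $\Conv(\Gamma)$ is $\PSPACE$-complete.
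\end{enumerate}
\end{theorem}

A constraint with one model is separable, so the cases are exhaustive. Claim~1 follows from Fact~\ref{fact:sep}: for each $i$ and $p$, follow $R_p$ for at most $|N|$ steps and, if this returns to $i$, compare $i$ with $R_p(i)$. Claims 2 and 3 are proved in Sections~\ref{sec:two} and~\ref{sec:three}.

\begin{example}
Over the issues $p,q$, the constraint $p\leftrightarrow q$ gives $\EQ=\set{00,11}$ and falls under Claim~2, while $\neg(p\wedge q)$ gives $\NAND=\set{00,10,01}$ and falls under Claim~3. Over the issues $p,q,r$, the constraint $p\leftrightarrow q$ gives $\EQ^+=\set{000,110,001,111}$. So adding one logically independent issue raises the complexity from $\PNP$-complete to $\PSPACE$-complete.
\end{example}

\subsection{Minors of Constraints}

For an opinion $x$ and $A\subseteq\Atoms$, let $x\oplus A$ be $x$ with the issues in $A$ reversed. Given $o\in\set{0,1}^{\Atoms}$ and disjoint non-empty sets $A_1,\dots,A_k\subseteq\Atoms$, put $\iota(x)=o\oplus\bigcup_{j:x_j=1}A_j$ for $x\in\set{0,1}^k$. We call $\iota^{-1}(\Gamma)$ a \emph{minor} of $\Gamma$.

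\begin{fact}\label{fact:minor}
If $\Gamma'$ is a non-empty minor of $\Gamma$, then $\Conv(\Gamma')$ reduces to $\Conv(\Gamma)$.
\end{fact}
\begin{proof}
Keep the agents and apply $\iota$ to their opinions. Use the $j$-th influence map for all issues in $A_j$, and the identity for the remaining issues. The injection $\iota$ sends proposals to proposals, and so sends one run to the other.
\end{proof}

A \emph{choice constraint} is a subset of $\set{0,1}^3$ that contains $100$, $010$ and $001$, and contains neither $000$ nor $110$.

\begin{lemma}\label{lem:minors}
A non-separable $\Gamma$ has $\NAND$ or $\EQ$ as a minor. If moreover $|\Gamma|\geq3$, it has $\NAND$, $\EQ^+$ or a choice constraint as a minor.
\end{lemma}
\begin{proof}
Assume that $\NAND$ is not a minor. Then, for disjoint $A$ and $B$,
\begin{equation}\label{eq:square}
x,\ x\oplus A,\ x\oplus B\in\Gamma\quad\Longrightarrow\quad x\oplus(A\cup B)\in\Gamma,
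\end{equation}
and minors inherit this property. Say that $z$ is \emph{between} $x$ and $y$ if it agrees with them wherever they agree. We claim that there are two models $x,y$, at Hamming distance at least $2$, with no other model between them.

Suppose not. We show by induction on the distance that every vector $w$ between two models $x,y$ is a model. This is trivial for distance at most $1$. Otherwise take a third model $z$ between them. Write $w=z\oplus(A\cup B)$ with $A,B$ disjoint, $z\oplus A$ between $z$ and $x$, and $z\oplus B$ between $z$ and $y$. The induction hypothesis and \eqref{eq:square} give $w\in\Gamma$. It follows that $\Gamma$ is closed under reversing any issue that is not constant on $\Gamma$. So $\Gamma$ is separable, a contradiction.

Fix $x,y$ as in the claim, and split the issues on which they differ into non-empty sets $A_1,A_2$. With $o=x$ this gives the minor $\EQ$. Now let $z$ be a third model, and let $w$ be the issue-wise majority of $x,y,z$, which is between $x$ and $y$.

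\fbox{$w\in\Gamma$} Then $w\in\set{x,y}$, say $w=x$. So $z=x\oplus A_3$ with $A_3$ non-empty and disjoint from $A_1\cup A_2$. The minor given by $x,A_1,A_2,A_3$ contains $000,110,001$, hence $111$ by \eqref{eq:square}, and it omits $100$ and $010$. If it contained $101$, then \eqref{eq:square} applied to $001,101,000$ would yield $100$. Likewise it omits $011$. So it is $\EQ^+$.

\fbox{$w\notin\Gamma$} Then $x,y,z$ differ from $w$ on three disjoint non-empty sets. The corresponding minor contains $100,010,001$ and omits $000$. If it contained $110$, then \eqref{eq:square} applied to $110,010,100$ would yield $000$. So it is a choice constraint.
\end{proof}

\section{Constraints with Two Models}\label{sec:two}

Let $\Gamma=\set{x,x\oplus A}$. A proposal to $i$ lies in $\Gamma$ exactly when the agents $R_p(i)$, for $p\in A$, all hold the same opinion. So a $\Gamma$-BDP is a UP with $R(i)=\set{R_p(i)\mid p\in A}$. Conversely, a UP with at most two influencers per agent is an $\EQ$-BDP. If $\Gamma$ is not separable then $|A|\geq2$, and $\EQ$ is a minor of $\Gamma$. Claim~2 of Theorem~\ref{thm:main} is therefore a consequence of the following result.

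\begin{theorem}\label{thm:up}
Deciding whether a given UP converges is $\PNP$-complete. Hardness holds already when each agent has at most two influencers.
\end{theorem}

An agent with two influencers is what circuit theory calls a Muller C-element. We treat disagreements as the tokens of a marked graph \cite{CHEP71}, with the difference that two tokens on the same arc annihilate. That firing counts in ordinary marked graphs obey a $(\min,+)$-linear recursion is classical \cite{BCOQ92}.

\subsection{The Upper Bound}

\begin{lemma}\label{lem:upper}
Convergence of UPs is in $\PNP$.
\end{lemma}
\begin{proof}
Let $E=\set{(i,j)\mid j\in R(i)}$. Each agent has a path to a strongly connected component that no arc leaves, and such a component evolves on its own. By Fact~\ref{fact:follow} it suffices to test these components. So assume that $(N,E)$ is strongly connected, and let $n=|N|$.

For $(i,j)\in E$ let $d^t(i,j)=|x^t_i-x^t_j|$. Then $f^t_i=\min_{j\in R(i)}d^t(i,j)$ equals $1$ exactly when $i$ changes opinion in step $t$, the step from time $t$ to $t+1$. Put
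\[
e^t(i,j)=d^t(i,j)-f^t_i+f^t_j\in\set{0,1,2},
\]
so that $d^{t+1}=e^t \bmod 2$. Call step $t$ \emph{lossy} if $e^t$ takes the value $2$.

\fbox{Few steps are lossy} Choose for each arc a cycle through it of length at most $n$. Let $\Phi^t\leq n|E|$ be the sum of the $d^t$-weights of these cycles. Along any cycle $e^t$ and $d^t$ have the same sum. Hence $\Phi^t$ never increases, and it drops by at least $2$ in a lossy step. There are at most $n|E|/2$ such steps.

\fbox{Reaching the first lossy step} Let $c^t_i$ be the least $d^0$-weight of a walk of $t$ arcs starting at $i$, and put $\delta^t(i,j)=d^0(i,j)+c^t_j-c^t_i$. Then $\delta^0=d^0$ and
\[
c^{t+1}_i-c^t_i=\min_{j\in R(i)}\delta^t(i,j).
\]
So whenever $\delta^t=d^t$, we have $c^{t+1}-c^t=f^t$ and $\delta^{t+1}=e^t$. Let $T\leq\infty$ be the first time at which $\delta^t$ takes a value outside $\set{0,1}$. By induction, $x^t=x^0+c^t\bmod 2$ for all finite $t\leq T$. If $T$ is finite, step $T-1$ is lossy.

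For $t$ written in binary, $c^t$ is computable in polynomial time by repeated squaring of the weight matrix over $(\min,+)$. Hence the question whether $T\leq B$ is in $\NP$. Binary search with an $\NP$ oracle finds $\min(T,B)$, and with it the profile at that time.

Restart this procedure after each lossy step. After polynomially many restarts we obtain $x^{2^n}$. As there are $2^n$ profiles, the process converges if and only if this profile is a fixed point.
\end{proof}

\subsection{Coding Assignments by Times}

A \emph{periodic set} is a subset of $\Z$ given by a modulus, written in unary, and a set of residues. A \emph{condition} is a non-empty list of periodic sets, and stands for their intersection. If $F$ is a condition, then so are $F-1$ and $cF=\set{ck\mid k\in F}$, for $c\geq1$ in unary.

Coding satisfiability by conditions goes back to Stockmeyer and Meyer \cite{SM73}. We need a coding that also preserves the order of assignments.

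\begin{lemma}\label{lem:code}
For each $n$ there are a product $M$ of distinct primes and a map $\code:\set{0,1}^n\to\set{0,\dots,M-1}$, strictly increasing for the lexicographic order, with the following property. From a 3-CNF formula $\phi$ in $n$ variables one can compute in polynomial time these primes, in unary, and a condition for
\[
\true{\phi}=\set{\code(b)\mid b\models\phi}+M\Z .
\]
\end{lemma}
\begin{proof}
Split the first $n(n+1)/2$ odd primes, which are polynomially bounded, into consecutive blocks $B_1,\dots,B_n$ with $|B_j|=j$. Let $Q_j$ be the product of $B_j$, and put $M=\prod_jQ_j$, $w_j=M/Q_j$ and $\code(b)=\sum_jb_jw_j$. Since $Q_1=3$ and $Q_{j+1}\geq3Q_j$, we have $\sum_jw_j<M$ and $w_j>\sum_{i>j}w_i$. This gives the range and the monotonicity.

Let $\pi_j=\min B_j$. For $k\in\Z$, let $b_j(k)$ be $0$ if $\pi_j$ divides $k$, and $1$ otherwise. For $\pi\in B_j$ we have $\code(b)\equiv b_jw_j$ and $w_j\not\equiv0 \pmod\pi$. By the Chinese remainder theorem, $k\in\true{\phi}$ if and only if
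\begin{itemize}
\item $k\equiv b_j(k)w_j\pmod\pi$ for all $j$ and all $\pi\in B_j$, and
\item $(b_1(k),\dots,b_n(k))$ satisfies each clause of $\phi$.
\end{itemize}
Each congruence and each clause defines a set that is periodic modulo a product of at most three of the primes.
\end{proof}

\subsection{Token Networks}

\begin{definition}
A \emph{token network} is a finite directed multigraph in which every node has one or two incoming arcs, called \emph{wires}. A wire $u\xrightarrow{d;\,I}v$ has a delay $d\geq1$, written in unary, a set $I\subseteq\set{0,\dots,d-1}$, and a buffer that is initially empty. It delivers a token at time $t$ if $t\in I$ or if $u$ fired at time $t-d$. At each time $t=0,1,\dots$ two things happen, in this order:
\begin{enumerate}
\item each delivered token enters the buffer of its wire, and if a token is already there, both are annihilated;
\item each node whose incoming buffers are all full \emph{fires} and empties them.
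\end{enumerate}
The network \emph{halts} if there are finitely many firings.
\end{definition}

\begin{lemma}\label{lem:token}
From a token network one can construct in polynomial time a UP, with at most two influencers per agent, that converges if and only if the network halts. For each node $v$ it has an agent whose opinion at time $t$ is the parity of the number of firings of $v$ before $t$.
\end{lemma}
\begin{proof}
A node with one incoming wire fires whenever a token is delivered. So a wire of delay $d$ can be replaced by a path $e_{d-1},\dots,e_0$ of wires of delay $1$, where $e_s$ delivers a token at time $0$ if and only if $s\in I$. We may thus assume that all delays are $1$.

Let $n_v(t)$ count the firings of $v$ before $t$. For a wire $e$ from $u$ to $v$, let $\beta_e(t)\in\set{0,1}$ be the content of its buffer just after the deliveries of time $t$. Calculating modulo $2$, we have $\beta_e(t)=\beta_e(0)+n_u(t)+n_v(t)$.

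Take agents $(v,\varepsilon)$, for $\varepsilon\in\set{0,1}$, with initial opinion $\varepsilon$. For each wire $e$ from $u$ to $v$, let $(u,\varepsilon+\beta_e(0))$ influence $(v,\varepsilon)$. Suppose that at time $t$ each $(v,\varepsilon)$ holds $\varepsilon+n_v(t)$. Then she disagrees with the influencer given by $e$ exactly when $\beta_e(t)=1$. So she changes opinion exactly when $v$ fires, and the claim follows by induction.
\end{proof}

\emph{Round} $k$ consists of the times $2k$ and $2k+1$. A node \emph{displays} $S\subseteq\Z$ if it fires exactly once in each round $k\geq0$: \emph{early}, at $2k$, if $k\in S$, and \emph{late}, at $2k+1$, otherwise. A network is \emph{clocked} if it has a node $z$ such that:
\begin{itemize}
\item the only wire into $z$ is the loop $z\wire{2}{0}z$, so that $z$ displays $\Z$;
\item all wires out of $z$ have delay $2$, and all nodes are reachable from $z$.
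\end{itemize}
The next two lemmas add nodes to a clocked network. They keep it clocked and add no wire into an existing node. We write $[k\notin F]$ for $1$ if $k\notin F$, and for $0$ otherwise.

\begin{lemma}[Generator]\label{lem:gen}
For a condition $F$, one can add in polynomial time a set of nodes including a node $g_F$ that displays $F$ and has the incoming wire $z\wire{2}{0}g_F$.
\end{lemma}
\begin{proof}
As long as each wire into a node delivers one token per round, the node fires once per round, and it is early exactly when all the tokens of that round are early.

For a periodic set $P$ of modulus $m$, take a node $v$ with the wire $z\wire{2}{0}v$ and with a loop of delay $2m$ whose set $I$ is $\set{2k+[k\notin P]\mid 0\leq k<m}$. By induction on rounds, $v$ displays $P$.

If $u$ and $u'$ display $H-1$ and $H'-1$, then a node $v$ with the wires $u\wire{2}{[0\notin H]}v$ and $u'\wire{2}{[0\notin H']}v$ displays $H\cap H'$. Splitting off one periodic set at a time, we obtain recursively a node that displays $F-1$. One more application, with $u'=z$ and $H'=\Z$, gives $g_F$.
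\end{proof}

\begin{lemma}[Latch]\label{lem:latch}
Let a node $a$ display a set $S$ that contains no two consecutive integers. Let $K$ be the least non-negative element of $S$, or $\infty$ if there is none. One can add three nodes, one of which displays $\set{k\in\Z\mid k\leq K+2}$.
\end{lemma}
\begin{proof}
Add nodes $h_0,h_1,h_2$, each with a loop $h_i\wire{2}{0}h_i$, and the wires
\[
a\wire{2}{0,1}h_0\wire{1}{0}h_1\wire{1}{0}h_2 .
\]
Each loop carries a single token, so nothing is annihilated on it. Number the firings of a node from $0$. Say that it has \emph{type} $(J,\delta)$ if firing $j$ occurs at time $2j$ for $j\leq J$, and at time $2j+\delta$ for $j>J$.

The wire from $a$ first delivers tokens at the times $0,1,3,\dots,2K+1$. So $h_0$ fires at $0,2,\dots,2K$, and each token delivered at an odd time has to wait. If $K$ is finite, the next token is delivered at $2K+2$ and annihilates the waiting one. Since $K+1\notin S$, the following token is delivered at $2K+5$, and $h_0$ fires then. In each later round it receives one token from $a$ and a late token from its loop. Thus $h_0$ has type $(K,3)$.

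Let $h_{i-1}$ have type $(J,\delta)$ with $\delta\geq2$. On the wire to $h_i$, token $0$ is delivered at time $0$. Token $j$ is delivered at $2j-1$ if $1\leq j\leq J+1$, and at $2j+\delta-1$ if $j>J+1$. Tokens of the first kind wait one step for the loop token, and those of the second kind are consumed on delivery. So $h_i$ has type $(J+1,\delta-1)$. Hence $h_2$ has type $(K+2,1)$, as required.
\end{proof}

\begin{lemma}[Fuse]\label{lem:fuse}
In a clocked network, let a node $a\neq z$ display $S$. Replace the loop of $z$ by the wires $z\wire{4}{0,2}z$ and $a\wire{2}{0,1}z$. The following holds:
\begin{enumerate}
\item if $S$ has no non-negative element, the new network does not halt;
\item if $K$ is the least non-negative element of $S$, the new network halts, $z$ fires exactly at $0,2,\dots,2K$, and in the rounds $0,\dots,K+1$ all other nodes fire as before.
\end{enumerate}
\end{lemma}
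\begin{proof}
If $z$ fires as before in the rounds up to $k$, then all other nodes fire as before in the rounds up to $k+1$, because their wires from $z$ have delay $2$. Now $z$ fires at time $0$. As long as $a$ is late, its wire delivers tokens at $1,3,5,\dots$, and each is consumed one step later together with a loop token. By induction on rounds, $z$ fires as before forever in case 1, and up to round $K$ in case 2.

In case 2 the wire from $a$ delivers tokens at $2K+1$ and $2K+2$, which annihilate, and none at $2K+3$. So $z$ does not fire in round $K+1$. The loop token delivered at $2K+2$ is therefore still waiting when the other one is delivered at $2K+4$. They annihilate, the loop is empty, and $z$ never fires again. A node with a wire from a node that fires finitely often also fires finitely often. Since all nodes are reachable from $z$, the network halts.
\end{proof}

\subsection{The Lower Bound}

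\begin{proof}[Proof of Theorem~\ref{thm:up}]
Membership is Lemma~\ref{lem:upper}. For hardness, take Krentel's problem (Appendix, item 1). Complement its variables, and place after them auxiliary variables for the subformulas. This shows that the following question is $\PNP$-hard: given a 3-CNF formula $\phi$ and an index $j$, is $\phi$ satisfiable with $b_j=0$ in its lexicographically least satisfying assignment?

Put $S=3\true{\phi}$ and $S'=3\true{\phi\wedge\neg b_j}\subseteq S$. Let $K\leq\infty$ be the least non-negative element of $S$. By Lemma~\ref{lem:code}, the answer is positive if and only if $K$ is finite and belongs to $S'$.

Build a clocked network with generators $g_S$ and $g_{S'}$, and attach to $g_S$ a latch with output $h_2$. Add a node $a$ with the wires $g_{S'}\wire{2}{1}a$ and $h_2\wire{2}{1}a$. It displays
\[
\set{k+1\mid k\in S',\ 0\leq k\leq K+2}.
\]
All elements of $S$ are multiples of $3$, so this set is non-empty if and only if $K\in S'$. Apply Lemma~\ref{lem:fuse} to $a$, and then Lemma~\ref{lem:token}. The resulting UP converges if and only if the answer is positive.
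\end{proof}

\subsection{Section Summary}

A strongly connected UP is $(\min,+)$-linear except at polynomially many steps. An $\NP$ oracle can locate these steps, and their order can encode a lexicographic optimum. These two observations give matching bounds for non-separable constraints with two models.

\section{Constraints with Three or More Models}\label{sec:three}

For every $\Gamma$ the problem $\Conv(\Gamma)$ is in $\PSPACE$: simulate $|\Gamma|^{|N|}$ steps and test for a fixed point. This section proves hardness for the minors listed in Lemma~\ref{lem:minors}.

\subsection{Constraints that Simulate Circuits}

As in \cite{CLPT20}, we close a layered dual-rail circuit into a cycle. Here the gates are provided by refused proposals.

\begin{lemma}\label{lem:circuit}
If $\Gamma$ is $\NAND$ or a choice constraint, $\Conv(\Gamma)$ is $\PSPACE$-hard.
\end{lemma}
\begin{proof}
Call the issues $p,q$ and, if there is a third, $r$. Let $(\rho,\alpha,\beta)$ be $(00,10,01)$ for $\NAND$, and $(001,100,010)$ for a choice constraint. An agent holding $\rho$ \emph{rests}. Two rules follow from the definitions.
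\begin{description}
\item[Reset.] If all influencers of an agent rest, she rests at the next time.
\item[Gate.] Let a resting agent receive a proposal with $p$-value $x$, $q$-value $y$ and, if $r$ is present, $r$-value $0$. Her next opinion lies in $\set{\rho,\alpha,\beta}$, and has $p$-value $x\wedge\neg y$ and $q$-value $y\wedge\neg x$.
\end{description}

Take a deterministic polynomial-space machine for a $\PSPACE$-complete language, which runs forever instead of rejecting. Given an input, code the configurations by $m$ bits, storing each bit together with its complement. Pushing negations to the inputs, construct a monotone circuit that maps a non-accepting configuration to its successor and an accepting one to $0^m$. Give it two more outputs $e$ and $\bar e$, which say that the configuration is accepting and non-accepting, respectively.

Arrange agents in layers $L_0,\dots,L_{h-1}$, with $h\geq2$, each agent having all her influencers in the cyclically preceding layer. At time $t$ the layer $L_{t\bmod h}$ is \emph{active}. Initially all other layers rest, and by Reset the inactive layers always rest. Each layer has three \emph{service agents}, meant to hold $\rho,\alpha,\beta$ when it is active. The one holding $\alpha$ is the $r$-influencer of the whole next layer, so that Gate applies there.

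The service agents supply the constants $0$ and $1$, both as $p$-values and as $q$-values. In the layers $L_1,\dots,L_{h-1}$ they are themselves produced by $(x,y)=(0,0),(1,0),(0,1)$. With a constant as one input, Gate copies a $p$-value or a $q$-value to the next layer, or turns a value of one kind into its negation of the other kind. From $p$-values $x,x'$ we thus get the $q$-value $\neg x'$. From this we get the $p$-value $x\wedge x'$ and the $q$-value $\neg x'\wedge\neg x$, and from the latter the $p$-value $x\vee x'$. So the circuit can be laid out in polynomial size, with its inputs as $p$-values in $L_0$ and its outputs as $p$-values in $L_{h-1}$.

To close the cycle, give each input agent of $L_0$ the pair $(x,0)$, where $x$ is the corresponding output. Give the service agents of $L_0$ the pairs $(0,0)$, $(\bar e,0)$ and $(e,1)$. Start with the service values and the initial configuration in $L_0$, writing $\alpha$ for $1$ and $\rho$ for $0$.

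Every $h$ steps the process performs one step of the machine. If the machine never accepts, the service agents keep changing opinion. If it accepts, the outputs become $0^m$, $e=1$ and $\bar e=0$. One step later all agents rest, and they do so forever.
\end{proof}

\subsection{Copy Programs}

The constraint $\EQ^+$ needs a different argument. The opinions on $p,q$ form a UP, which ignores $r$ and whose convergence is in $\PNP$. The opinions on $r$ are never combined: each agent either copies them from one fixed agent or waits. We first show that copying between neighbors, on a suitable schedule, is already powerful enough.

\begin{definition}
A \emph{copy program} consists of a binary word $W[0..m]$ with $W[0]=W[m]=0$, a product $M$ of distinct primes given in unary, and a list of instructions
\[
\text{if }k\in F\text{ then }W[u]:=W[u-1]\qquad\text{or}\qquad\text{if }k\in F\text{ then }W[u]:=W[u+1],
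\]
where $F$ is a condition and $0<u<m$. The list is executed once for each $k=0,\dots,M-1$, in this order; we call these executions \emph{passes}. The program \emph{erases} if the final word consists of zeros.
\end{definition}

The next proof adapts two known ideas: running exponentially many simple steps through a small memory \cite{CF91}, and evaluating formulas by order-preserving programs whose width grows with the depth of the formula \cite{BLMS98,DMRTV21}.

\begin{lemma}\label{lem:copy}
Deciding whether a copy program erases is $\PSPACE$-hard.
\end{lemma}
\begin{proof}
Let $\mathsf Q_1b_1\cdots\mathsf Q_nb_n\,\phi$ be a quantified formula with $\phi$ in 3-CNF, and take $M$ from Lemma~\ref{lem:code}. For convenience index the cells by $-n-2,\dots,n+2$. Represent a counter $c\in\set{-n-1,\dots,n+2}$ by the word in which $W[u]=1$ exactly when $c\leq u\leq n+1$. The zero word represents $n+2$.

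For $-n-1\leq u\leq n+1$, the assignment $W[u]:=W[u-1]$ moves the counter from $u$ to $u+1$ and fixes all other values. For $-n-1\leq u\leq n$, the assignment $W[u]:=W[u+1]$ moves it from $u+1$ to $u$ and fixes all other values. Chaining such moves gives a \emph{sweep} $u\leadsto v$. It sends all values between $u$ and $v$, inclusive, to $v$, and fixes the rest.

For $0\leq h\leq n$, let $\psi_h$ be the conjunction of literals saying that $b$ ends in exactly $h$ ones. For $h<n$, let $\varepsilon_h$ be $1$ if $\mathsf Q_{n-h}=\exists$, and $-1$ otherwise. Start with $c=0$ and use the following list:
\begin{enumerate}
\item if $k\in\true{\phi}$, sweep $0\leadsto1$;
\item if $k\in\true{\top}$, sweep $0\leadsto-1$;
\item for each $h<n$: if $k\in\true{\psi_h}$, sweep $\varepsilon_h\leadsto\varepsilon_h(h+2)$ and $-\varepsilon_h(h+1)\leadsto0$;
\item if $k\in\true{\psi_n}$, sweep $1\leadsto n+2$.
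\end{enumerate}
Only the passes $k=\code(b)$ have any effect, and they occur in lexicographic order.

For $s\in\set{0,1}^{n-j}$, the \emph{segment} of $s$ runs from the start of pass $\code(s0^j)$ to the end of item 2 in pass $\code(s1^j)$. Call $s$ \emph{true} if the quantified formula is true when its first $n-j$ variables are fixed to $s$. We claim that the segment of $s$
\begin{itemize}
\item[(a)] fixes every $c$ with $|c|\geq j+1$;
\item[(b)] sends $0$ to a value $c$ with $1\leq|c|\leq j+1$, positive if and only if $s$ is true.
\end{itemize}
For $j=0$ this is the effect of items 1 and 2. For $s$ of length $n-j-1$, the segment consists of the segment of $s0$, item 3 with $h=j$, and the segment of $s1$. Each of the three fixes the values with $|c|\geq j+2$, which gives (a).

For (b), consider the sign of $c$ after the segment of $s0$. If it is $\varepsilon_j$, then $s0$ decides the quantifier $\mathsf Q_{n-j}$, so $s$ has the truth value of $s0$. Item 3 sets $c=\varepsilon_j(j+2)$, and the segment of $s1$ fixes this value. If the sign is $-\varepsilon_j$, then $s$ has the truth value of $s1$. Item 3 sets $c=0$, and (b) for $s1$ applies. This proves the claim.

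By (b) for the empty string, item 4 of the pass $\code(1^n)$ sets $c=n+2$ exactly when the quantified formula is true.
\end{proof}

\subsection{Running a Copy Program on a Cycle}

\begin{lemma}\label{lem:ring}
$\Conv(\EQ^+)$ is $\PSPACE$-hard.
\end{lemma}
\begin{proof}
Given a copy program, we construct in polynomial time an $\EQ^+$-BDP that converges if and only if the program erases. Let $W_k$ be the word after $k$ passes.

\fbox{Copying in one direction} A \emph{stage} $(F,u)$ acts on a word as follows: in pass $k$, if $k\in F$, it overwrites position $u$ with the letter in position $u-1$. Let $s$ be the number of instructions of the second kind, that is, with $W[u]:=W[u+1]$. We translate the instructions into stages. After $\sigma$ instructions of the second kind, $W$ is stored in the positions $\sigma,\dots,\sigma+m$, with zeros elsewhere.

An instruction of the first kind becomes the stage $(F,\sigma+u)$. For one of the second kind, let $F=P_1\cap\dots\cap P_g$ with each $P_j$ periodic, and go through $v=m,m-1,\dots,1$. If $v\neq u+1$, use the stage $(\Z,\sigma+v)$. If $v=u+1$, use the stages $(\Z\setminus P_j,\sigma+v)$ for $j=1,\dots,g$. This shifts $W$ one place to the right, except that position $\sigma+u+1$ keeps the letter $W[u+1]$ when $k\in F$. That position is the new place of cell $u$, so the instruction has been carried out.

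Let $(F_1,u_1),\dots,(F_\ell,u_\ell)$ be the resulting list, padded with stages $(\emptyset,1)$ so that $\ell\geq s+m+1$ and $D=\ell+s$ is even and at least $4$. Then $1\leq u_i<\ell$, and in pass $k$ the stages transform
\begin{equation}\label{eq:pass}
W_k\,0^{\ell-m-1}\quad\text{into}\quad0^s\,W_{k+1}\,0^{\ell-s-m-1}.
\end{equation}

\fbox{The schedule} Build a clocked network with generators $g_i$ for $\frac D2F_i$ ($1\leq i\leq\ell$), $g_0$ for $\emptyset$, and $a$ for $\frac D2(M\Z-1)$. Here $M\Z$ is the condition $\bigcap_{\pi\mid M}\pi\Z$, with $\pi$ prime. Apply Lemma~\ref{lem:fuse} to $a$, so that $K=\frac D2(M-1)$. The nodes $g_0,\dots,g_\ell$ fire as before in the rounds $0,\dots,K+1$. They never fire afterwards, since their wires from $z$ deliver only $K+2$ tokens. Note that $K+1<\frac D2M$.

Lemma~\ref{lem:token} now gives a convergent UP in which the agents for $g_i$ and $g_0$ disagree exactly at the times $Dk+1$ with $k\in F_i$ and $0\leq k<M$. Delay both opinions through chains of $u_i+i-2\geq0$ new agents, each with a single influencer and initial opinion $0$. The UP still converges, and it has agents $a_i,a'_i$ who disagree exactly at the times
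\begin{equation}\label{eq:hold}
Dk+u_i+i-1\qquad(k\in F_i,\ 0\leq k<M).
\end{equation}
Regard it as a process on the issues $p,q$. On $r$, let each of its agents hold $0$ and follow herself.

\fbox{The cycle} Add new agents $1,\dots,\ell$, who initially hold $0$ on $p$ and $q$. Put $R_p(i)=a_i$, $R_q(i)=a'_i$ and $R_r(i)=i-1$, where $0$ is another name for $\ell$. By Fact~\ref{fact:follow} these agents stabilize for $p$ and $q$. Let $y_i(t)$ be the opinion of $i$ on $r$. Then $y_i(t+1)=y_i(t)$ at the times \eqref{eq:hold}, and $y_i(t+1)=y_{i-1}(t)$ at all other times.

Put $Y_i(\tau)=y_i(\tau+i)$ for $0\leq i\leq\ell$ and $\tau\geq0$, so that
\begin{equation}\label{eq:wrap}
Y_0(\tau+\ell)=Y_\ell(\tau).
\end{equation}
No two of the times \eqref{eq:hold} are consecutive. Hence, for $i\geq1$,
\begin{equation}\label{eq:stage}
Y_i(\tau)=
\begin{cases}
Y_{i-1}(\tau-1)&\text{if }\tau=Dk+u_i\text{ with }k\in F_i,\ 0\leq k<M,\\
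Y_{i-1}(\tau)&\text{otherwise.}
\end{cases}
\end{equation}
So, for $k<M$, agent $i$ applies the $i$-th stage of pass $k$ to the window $[Dk,Dk+\ell)$.

We claim that $Y_0$ reads $W_k0^{\ell-m-1}$ on this window, for $0\leq k\leq M$. Agent $i$ refuses no proposal before time $i$, so $Y_0(\tau)=y_{\ell-\tau}(0)$ for $\tau<\ell$. We choose the initial opinions on $r$ to make the claim true for $k=0$.

Assume it for some $k<M$. By \eqref{eq:pass}, \eqref{eq:wrap} and \eqref{eq:stage}, $Y_0$ reads $0^sW_{k+1}0^{\ell-s-m-1}$ on $[Dk+\ell,Dk+2\ell)$. The first $s$ zeros lie between two windows, where no stage acts. So $Y_0$ is also zero on $[Dk+2\ell,Dk+2\ell+s)$. As $D(k+1)=Dk+\ell+s$, the claim holds for $k+1$.

From $\tau=DM$ on, all the $Y_i$ coincide and repeat the word $W_M0^{\ell-m-1}$, whose first letter is $0$. The process therefore converges if and only if $W_M$ consists of zeros. Lemma~\ref{lem:copy} completes the proof.
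\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Claim 3]
Membership was noted at the start of the section. Hardness follows from Lemmas~\ref{lem:minors}, \ref{lem:circuit} and~\ref{lem:ring}, by Fact~\ref{fact:minor}.
\end{proof}

\subsection{Section Summary}

Refusing inconsistent proposals gives rise to $\PSPACE$-hardness in two ways. Under $\NAND$ and choice constraints a refusal acts as a logical gate. Under $\EQ^+$ it acts as a pause, and well-timed pauses on one delegation cycle evaluate a quantified formula.

\section{Logics for Convergence under Constraints}\label{sec:logic}

A $\Gamma$-BDP can be viewed as a finite Kripke model, with a relation $R_p$ for each issue and with the initial opinions as its valuation. We now ask whether some other formula could play, under a constraint, the role that the formula of \cite{CG16} plays for independent issues.

\begin{theorem}\label{thm:logic}
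Let $\Gamma$ be a satisfiable constraint. The following are equivalent:
\begin{enumerate}
\item $\Gamma$ is separable.
\item The convergent $\Gamma$-BDPs are exactly those with unanimous cycles.
\item Convergence of $\Gamma$-BDPs is expressed by a formula of the modal $\mu$-calculus with the universal modality $U$.
\item Convergence of $\Gamma$-BDPs is expressed by a sentence of monadic second-order logic (MSO).
\end{enumerate}
\end{theorem}
\begin{proof}
\fbox{$1)\Rightarrow2)$} This is Fact~\ref{fact:sep}.

\fbox{$2)\Rightarrow3)$} Take the formula of \cite[Cor.~1]{CG16}:
\[
U\bigwedge_{p\in\Atoms}\mu X.\big((\nu Y.\,p\wedge[p]Y)\vee(\nu Y.\,\neg p\wedge[p]Y)\vee[p]X\big).
\]
It says that $p$ is eventually constant along each $R_p$-path, that is, that the cycles are unanimous.

\fbox{$3)\Rightarrow4)$} Fixpoints and the universal modality are definable in MSO.

\fbox{$4)\Rightarrow1)$} Suppose that $\Gamma$ is not separable. By Lemma~\ref{lem:minors} it has $\EQ$ or $\NAND$ as a minor. For each of the two we define a family of processes with parameters $a,b\geq2$.

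For $\EQ$, apply Lemma~\ref{lem:token} to a single node $v$ with the loops $v\wire{a}{0,1}v$ and $v\wire{b}{0}v$. The node fires at time $T_0=0$. If $a\leq b$, the two tokens of the first loop annihilate at time $a$, and the network halts. If $a>b$, the node fires at $T_1=b$ and at $T_j=\max(T_{j-1}+b,\,T_{j-2}+a)$ for $j\geq2$. Indeed $T_j<T_{j-1}+a$, so each token of the first loop is consumed before the next is delivered. Thus the process converges if and only if $a\leq b$.

For $\NAND$, take an $R_p$-cycle of length $a$ and an $R_q$-cycle of length $b$ that share exactly one agent $v$. On the remaining issue, each other agent follows herself. Initially $v$ holds $10$, her $q$-influencer holds $01$, and all others hold $00$. Only $v$ can refuse a proposal. Until she does, her proposal for time $t$ accepts $p$ exactly when $t\equiv0\pmod a$, and accepts $q$ exactly when $t\equiv1\pmod b$. If both congruences hold, she has $00$ at time $t-1$ and keeps it, so that all agents hold $00$ from then on. If they never hold together, the values rotate forever. Thus the process converges if and only if $\gcd(a,b)=1$.

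Turn the relevant family into $\Gamma$-BDPs as in Fact~\ref{fact:minor}. The process with parameters $a,b$ is obtained from the word $0^a1^b$ by a first-order transduction. It uses at most two copies of each position, and its arcs and opinions are determined by adjacency and by proximity to the ends of the two blocks. If 4) held, one of
\[
\set{0^a1^b\mid2\leq a\leq b},\qquad\set{0^a1^b\mid a,b\geq2,\ \gcd(a,b)=1}
\]
would be regular (Appendix, item 3). But for primes $a<a'$, the suffix $1^a$ separates the prefixes $0^a$ and $0^{a'}$ in both languages. So neither is regular.
\end{proof}

\section{Conclusions}\label{sec:concl}

The paper has classified, for every fixed satisfiable constraint, the complexity of deciding whether synchronous, individually rational vote copying converges from a given consistent profile. Agreement within cycles characterizes convergence exactly for conjunctions of literals. For any other constraint, a necessary and sufficient condition cannot be stated in MSO, and it cannot be tested in polynomial time unless $\mathrm P=\NP$.

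The lower bounds are worst-case results and rely on synchronous updates. We have not addressed asynchronous copying, nor the problem of deciding whether given delegation graphs lead to convergence from \emph{every} consistent profile.

\appendix

\section{Relevant Results from Complexity Theory and Logic}

The class $\PNP$ consists of the problems decidable in deterministic polynomial time with an $\NP$ oracle. A 3-CNF formula has at most three literals per clause. The proofs use the following published results.
\begin{enumerate}
\item Given a Boolean formula in the variables $b_1,\dots,b_n$, it is $\PNP$-complete to decide whether it is satisfiable and has $b_n=1$ in its lexicographically greatest satisfying assignment \cite{Krentel88}.
\item Deciding the truth of a closed prenex quantified Boolean formula with a 3-CNF matrix is $\PSPACE$-complete \cite{SM73}.
\item The inverse image of an MSO-definable class of finite structures under an MSO transduction is MSO-definable. This covers first-order transductions that use a fixed number of copies of the input. Every MSO-definable set of finite words is regular (B\"uchi, Elgot, Trakhtenbrot). See \cite{CE12} for both statements.
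\end{enumerate}

\end{document}
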